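# When Do Neighbors' Gradients Speed Up Broadcast Optimization? Five Exponents for Constant-Step Rules with Symmetric Mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the Fast Decentralized Data Analytics (FDDA) method, a randomly chosen node broadcasts its estimate and its gradient, and each listener combines its own gradient with the last gradients heard from its neighbors. This paper determines how much these stored gradients can help. We consider all linear updates of this form with constant coefficients and symmetric mixing weights. The coefficients may be tuned to the network and to the target accuracy, and the sender may also update. For smooth convex local functions with a strongly convex sum, on a fixed connected network, the best time constant compatible with mean-square error $\varepsilon\to0$ is $\Theta(\varepsilon^{-q})$. The exponent $q$ takes exactly five values, $0,\frac12,\frac23,\frac34,1$, and is decided by dominating nodes, edges and cliques and by the radius. Within this class, neighbors' gradients improve the order of convergence if and only if the radius is at most two. For almost all graphs, $q=\frac23$.

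**INDEX TERMS** Asynchronous algorithms, broadcast gossip, decentralized optimization, domination, lower bounds.

## I. INTRODUCTION

Broadcast is a cheap way for wireless devices to cooperate, since one transmission reaches all neighbors and needs no reply. It also perturbs the network average. When the devices hold different data, the random order of broadcasts creates noise even if every gradient is exact.

Zhao [1] proposed that each device broadcast its gradient together with its estimate, and that each listener store what it hears. The reasoning is that the objective of a neighborhood resembles the global objective more than a single local objective does. The resulting method, FDDA, is proved in [1] to converge, and its speedup is supported by experiments.

We ask on which networks the stored gradients can change the order of convergence, and by how much. We keep the messages and the memory of FDDA and optimize over all constant coefficients with symmetric mixing weights. For smooth problems with a strongly convex sum, we obtain matching upper and lower bounds on every connected graph.

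## II. RELATED WORK

Broadcast gossip was analyzed for averaging by Aysal *et al.* [2] and extended to convex optimization by Nedić [3]. Frasca and Hendrickx [4] bounded the drift of its average by a quadratic potential, a device we also use. Morral *et al.* [5] proved a central limit theorem in which mixing that preserves the average only in expectation adds a variance proportional to the step size. This is the mechanism behind the exponent $1$.

The closest lower bounds concern synchronous methods. Sundararajan *et al.* [6] showed that no homogeneous, linear, time-invariant method with one state vector per node is exact. Koloskova *et al.* [7] proved a lower bound of order $\varepsilon^{-1/2}$, up to logarithms, for decentralized gradient descent on heterogeneous data. Neither result covers stored neighbor gradients or the noise of random broadcasts.

Gradient exchange between neighbors appears in diffusion adaptation [8]. Our rule for a dominating node is essentially the stochastic average gradient method [9]. Running consensus and descent on separate time scales is familiar from [10]. Additional state variables can preserve the average under broadcast [11] and can give linear convergence under asynchrony [12]. Such methods lie outside the class studied here.

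This paper makes three contributions. 1) We construct rules with time constants $O(\varepsilon^{-3/4})$ and $O(\varepsilon^{-2/3})$, which cancel the leading broadcast noise without extra messages or memory. 2) We prove lower bounds for the whole class, allowing coefficients of either sign and mixing weights on any number of scales. 3) We identify the optimal exponent of every connected graph. To our knowledge, the two intermediate exponents and the classification are new.

## III. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ nodes. Write $N_i$ for the neighbors of $i$, and $N[i]=N_i\cup\{i\}$. The nodes solve

$$\min_{x\in\mathbb R^n}F(x):=\sum_{i\in V}F_i(x).$$

Fix $0<\mu\le\beta$.

*Assumption 1:* Each $F_i$ is convex with $\beta$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $x^*$.

*Assumption 2:* All nodes start at a common $x_0$ with $\|x_0-x^*\|\le1$. The vectors $g_i=\nabla F_i(x^*)$ satisfy $\|g_i\|\le1$.

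*Assumption 3:* The senders in iterations $1,2,\dots$ are independent and uniform on $V$. Each broadcast reaches all neighbors of the sender.

Fix a constant $B\ge1$. A method has *time constant* $T\ge1$ *at accuracy* $\varepsilon$ if, for all problems satisfying these assumptions,

$$\mathbb E\|x_k^i-x^*\|^2\le Be^{-k/T}+\varepsilon\qquad(i\in V,\ k\ge0).\tag{1}$$

It then reaches error $2\varepsilon$ within $\lceil T\ln(B/\varepsilon)\rceil$ broadcasts. Asymptotic notation refers to $\varepsilon\to0$, with constants depending only on $m,\mu,\beta,B$.

This setting differs from that of [1], which treats constrained, possibly nonsmooth problems with diminishing steps.

## IV. ALGORITHM DESIGN

### A. THE CLASS OF RULES

A *rule* consists of two families of constants:

- mixing weights $\theta_{ij}=\theta_{ji}\in[0,1]$, which vanish unless $ij\in E$;
- real coefficients $c_{iju}$, which vanish unless $j,u\in N[i]$.

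Here $c_{iju}$ is the step that node $i$ takes along the gradient of $F_u$ when $j$ broadcasts.

**Algorithm 1** Broadcast descent with stored gradients

**Input:** A rule. Initially $x^u=w^u=x_0$ for all $u$, and the neighbors of $u$ hold $\nabla F_u(w^u)$.

1. The sender $j$ sets $w^j\leftarrow x^j$ and broadcasts $x^j$ and $\nabla F_j(x^j)$.
2. Each $i\in N[j]$ computes
$$y^i=x^i+\theta_{ij}(x^j-x^i),\qquad x^i\leftarrow y^i-c_{iji}\nabla F_i(y^i)-\sum_{u\in N_i}c_{iju}\nabla F_u(w^u).$$
3. Repeat with the next sender.

Unconstrained FDDA with constant steps is the rule with $\theta_{ij}=\theta$, $c_{iji}=\alpha$ and $c_{iju}=\rho$ for $j,u\in N_i$, and with $c_{iiu}=0$. Taking $\rho=0$ gives the method of [3].

Let $T(\varepsilon)$ be the infimum of the time constants at accuracy $\varepsilon$ over all rules. The rule may depend on $G,\mu,\beta,\varepsilon$.

### B. FIVE TYPES OF NETWORKS

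A set of nodes *dominates* if it meets every $N[u]$. A dominating clique $K$ is *bypassed* if there is a node $o$ such that

$$\text{for no }u\in V\text{ is }N[u]\cap N[o]\text{ a proper subset of }K.\tag{2}$$

The empty set is a proper subset of $K$, so (2) implies that the radius is at most two. The *type* of $G$ is the first row below that applies.

| Type | Condition | $q(G)$ |
|---|---|---|
| 1 | Some node dominates | $0$ |
| 2 | Some edge dominates | $1/2$ |
| 3 | Some dominating clique is bypassed | $2/3$ |
| 4 | The radius is at most two | $3/4$ |
| 5 | The radius is at least three | $1$ |

### C. FIVE RULES

Put $\theta_0=1/(6m^4)$, let $0<\theta\le\theta_0$, and write $c_{iju}=\alpha a_{iju}$. Unlisted coefficients are zero.

*Rule 1.* Let $h$ dominate. Use weight $\theta_0$ on all edges, and set $a_{hhu}=1$ for all $u$.

*Rule 2.* Let the edge $hh'$ dominate. Attach every other node to an adjacent endpoint. This gives a spanning tree with sides $V_h\ni h$ and $V_{h'}\ni h'$. Use weight $\theta_0$ on the tree and zero elsewhere. Set $a_{hh'u}=1$ for $u\in V_h$ and $a_{h'hu}=1$ for $u\in V_{h'}$.

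*Rule 3.* Let $K,o$ satisfy (2). Use weight $\theta_0$ inside $K$ and $\theta$ on all other edges. Call $u$ *direct* if $N[u]\cap N[o]=K$. For direct $u$, set $a_{iou}=1/|K|$ for $i\in K$.

For any other $u$, choose $r\in(N[u]\cap N[o])\setminus K$ and $p=p(u)\in K\cap N[u]$, with $p=u$ if $u\in K$. Then:

- set $a_{pju}=1/|K|$ for $j\in K$;
- if $u\notin K$, add $1$ to $a_{uuu}$ and $-1$ to $a_{upu}$;
- add $1$ to $a_{rou}$ and $-1$ to $a_{ruu}$.

*Rule 4.* Let $o$ be within distance two of every node, and use weight $\theta$ on all edges. For each $u$, choose $r\in N[u]\cap N[o]$, and add $2$ to $a_{rou}$ and $-1$ to $a_{rru}$.

*Rule 5.* On any graph, use weight $\theta_0$ on all edges, and set $a_{uju}=1/|N_u|$ for $j\in N_u$. This is the method of [3] with constant steps.

All five rules satisfy

$$\theta_{ij}\le\theta_0,\qquad |a_{iju}|\le2,\qquad\sum_{i,j}a_{iju}=1\quad(u\in V).\tag{3}$$

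## V. INTERPRETATION OF THE PROPOSED RULES

### A. OFFSETS AND JUMPS

Let $L$ be the weighted Laplacian, $(Lx)_i=\sum_j\theta_{ij}(x^i-x^j)$, and let $\lambda$ be its second smallest eigenvalue. Suppose (3) holds and $\lambda>0$. Define $\xi$, $v$ and $\eta$ by

$$\xi_{ij}=\sum_ua_{iju}g_u,\qquad (Lv)_i=-\sum_j\xi_{ij},\quad\sum_iv_i=0,\qquad\eta_{ij}=\xi_{ij}+\theta_{ij}(v_i-v_j).$$

The equation for $v$ is solvable because $\sum_ug_u=0$. By construction and by symmetry of the weights,

$$\sum_j\eta_{ij}=0,\qquad\sum_i\eta_{ij}=\sum_i(\xi_{ij}+\xi_{ji}).\tag{4}$$

If the gradients are frozen at $x^*$, then $x^i=x^*+\alpha v_i$ is an equilibrium in expectation. From this state, a broadcast by $j$ moves node $i$ by $-\alpha\eta_{ij}$. With $\eta_j=(\eta_{ij})_{i\in V}$, we measure these jumps by

$$\Gamma=\sum_j\Big(\Big\|\sum_i\eta_{ij}\Big\|^2+\eta_j^TL\eta_j\Big).$$

The first term is the immediate change in the sum of the estimates. The second accounts for the change produced later, when the disagreement created by the jump is mixed away.

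### B. PARAMETER SETTINGS

Lemma 2 below bounds the residual error by a multiple of $\alpha^2\|v\|^2+\alpha\Gamma$. Rules 3 and 4 make the first term of $\Gamma$ negligible and reduce the second by mixing weakly. Rule 4 pays for weak mixing with a large offset. Rule 3 avoids that cost by carrying the disagreement between gradients inside a strongly mixed clique.

| Rule | $\lVert v\rVert$ | $\Gamma$ | Order of $\theta$ | Order of $\alpha$ |
|---|---|---|---|---|
| 1 | $0$ | $0$ | not used | $1$ |
| 2 | $O(1)$ | $0$ | not used | $\varepsilon^{1/2}$ |
| 3 | $O(1)$ | $O(\theta)$ | $\varepsilon^{1/3}$ | $\varepsilon^{2/3}$ |
| 4 | $O(1/\theta)$ | $O(\theta)$ | $\varepsilon^{1/4}$ | $\varepsilon^{3/4}$ |
| 5 | $O(1)$ | $O(1)$ | not used | $\varepsilon$ |

### C. A TOY EXAMPLE

Apply Rule 4 to the path $1,2,3,4,5$ with $o=3$. Node 2 subtracts $2\alpha\nabla F_1$ when it hears node 3, and adds $\alpha\nabla F_1$ when it broadcasts. Node 4 does the same with $\nabla F_5$. When node 3 broadcasts, it subtracts $\alpha(\nabla F_2+\nabla F_3+\nabla F_4)$.

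At the frozen equilibrium, a broadcast by node 2 raises $x^2$ by $\alpha g_1$ and, through mixing, lowers $x^3$ by the same amount. A broadcast by node 3 changes the sum of the estimates by $-\alpha\sum_ug_u=0$. The ascent steps thus make the whole gradient enter the sum on the clock of a single node.

## VI. CONVERGENCE ANALYSIS

Theorems 5 and 6 are the main results. We first state four lemmas.

*Lemma 1:* For all $x$, $i$ and $j$, we have $\theta_{ij}^2\|x^i-x^j\|^2\le m\|Lx\|^2$.

*Proof:* Work in one coordinate, and suppose $x^i>x^j$. Put $S=\{l:x^l\ge x^i\}$. Then $\sum_{l\in S}(Lx)_l$ is a sum of nonnegative terms over the edges leaving $S$, one of which is $\theta_{ij}(x^i-x^j)$. The sum is at most $\sqrt m\|Lx\|$. Square and add over coordinates. □

*Lemma 2:* There are $\alpha_0,\gamma,C>0$, depending only on $m,\mu,\beta$, such that under Assumptions 1–3 every rule with (3) and $0<\alpha\le\alpha_0\lambda^2$ satisfies

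$$\mathbb E\|x_k^i-x^*\|^2\le Ce^{-\gamma\alpha k}+C(\alpha^2\|v\|^2+\alpha\Gamma).$$

*Proof:* See Appendix A. □

The next lemma gives necessary conditions for accuracy. It does not assume (3).

*Lemma 3:* Let a rule have time constant $T$ at a sufficiently small accuracy $\varepsilon$. Suppose that for every $i$ there is a node $b$ with $c_{ijb}=0$ for all $j$. Fix $z\in V$. Then all $c_{iju}$ are $O(\sqrt\varepsilon)$, and there is $\nu>0$ with

$$T=\Omega(1/\nu),\qquad\nu=\Big|\sum_{i,j}c_{ijz}\Big|+O(\varepsilon).\tag{5}$$

Suppose also that $\nu\ge\varepsilon$, and put $\sigma=\sqrt{\nu\varepsilon}$. For any $u,b\in V$, let $\psi_{ij}=c_{iju}-c_{ijb}$. There are reals $\bar J_{ij}$, which vanish for $i\notin N[j]$, and $\varphi_{ij}=-\varphi_{ji}$, such that

$$\bar J_{ij}=\varphi_{ij}-\psi_{ij}+O(\varepsilon),\qquad|\varphi_{ij}|\le2\theta_{ij}\sqrt\varepsilon,\tag{6}$$

$$\sum_j\bar J_{ij}=0,\qquad\sum_i\bar J_{ij}=O(\sigma),\tag{7}$$

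$$\bar J_{ij}^2=O(\sigma\sqrt\varepsilon),\qquad\theta_{il}(\bar J_{ij}-\bar J_{lj})^2=O(\sigma^2).\tag{8}$$

*Proof:* See Appendix B. □

*Lemma 4:* Suppose $G$ has no dominating node and no bypassed dominating clique. Partition $V$ into sets $S$, and let reals $t_{Sju}$ satisfy the following.

- (T1) For each $S$, the sum $m_S=\sum_jt_{Sju}$ does not depend on $u$.
- (T2) For each $j$, the sum $s_j=\sum_St_{Sju}$ does not depend on $u$.
- (T3) $t_{Sju}=0$ unless $S\subseteq N[j]$ and at least one of $j\in S\cap N[u]$ and $S\subseteq N[u]$ holds.

Then $\sum_Sm_S=0$.

*Proof:* The set $K(S)=\{j\in S:S\subseteq N[j]\}$ is a clique. Suppose $m_S\ne0$. By (T1) and (T3), every $N[u]$ meets $K(S)$ or contains $S$. If $K(S)$ were empty, every node of $S$ would dominate. Hence $K(S)$ is a nonempty dominating clique.

Assume $\sum_Sm_S\ne0$. Choose $S_0$ with $m_{S_0}\ne0$, and put $K=K(S_0)$. We find a node $o$ satisfying (2), which is a contradiction.

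If $m_S\ne0$ for another set $S$, take $o\in K(S)$. Every $N[u]\cap N[o]$ then meets $K(S)$, which is disjoint from $K$.

Otherwise $\sum_js_j=m_{S_0}\ne0$, and we take $o$ with $s_o\ne0$. For each $u$, some $t_{Sou}$ is nonzero.

- If $S\ne S_0$, then (T3) puts a node of $S$, hence a node outside $K$, in $N[u]\cap N[o]$.
- If $S=S_0$, then either $K\subseteq N[u]\cap N[o]$ or $o\in K\cap N[u]$. In the latter case, $N[u]\cap N[o]$ contains $K$ when $u\in K$, and contains $u$ when $u\notin K$.

Thus (2) holds. □

*Theorem 5:* Under Assumptions 1–3, there is $B_0=B_0(m,\mu,\beta)\ge1$ such that, for $B\ge B_0$, the rule matching the type of $G$ attains time constant $O(\varepsilon^{-q(G)})$. Rule 1 converges linearly to $x^*$ in mean square.

*Proof:* See Appendix C. □

*Theorem 6:* Under Assumptions 1–3 and for every $B\ge1$, every rule of Section IV-A has time constant $\Omega(\varepsilon^{-q(G)})$ at accuracy $\varepsilon$. Hence, for $B\ge B_0$,

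$$T(\varepsilon)=\Theta\big(\varepsilon^{-q(G)}\big).$$

*Proof:* See Appendix D. □

*Remark 1:* The graph is fixed as $\varepsilon\to0$, and the dependence of the constants on $m$ is not optimized. The lower bound uses both the symmetry of the weights and the constancy of the coefficients. We make no claim when either is dropped.

## VII. CASE STUDY

Throughout this section $B\ge B_0$. Put $s_{ju}=\sum_i(c_{iju}+c_{jiu})$. When Lemma 3 applies and $\nu\ge\varepsilon$, relations (5)–(7) give

$$s_{ju}-s_{jb}=O(\sigma)\quad(j,u,b\in V),\qquad\Big|\sum_js_{jz}\Big|=2\nu+O(\varepsilon).\tag{9}$$

### A. THE VALUE OF NEIGHBORS' GRADIENTS

Let $T_0(\varepsilon)$ be the best time constant among rules that use no neighbor's gradient, so that $c_{iju}=0$ for $u\ne i$.

*Corollary 7:* $T(\varepsilon)=o(T_0(\varepsilon))$ if and only if $G$ has radius at most two.

*Proof:* Lemma 3 applies to these rules on every graph and gives $T_0=\Omega(\varepsilon^{-1/2})$. This settles type 1.

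For these rules, $s_{jb}=0$ when $b\notin N[j]$. If no node dominates, every $j$ has such a node $b$. Then either $\nu<\varepsilon$ or (9) gives $\nu=O(\sigma)$, and in both cases $\nu=O(\varepsilon)$. Together with Rule 5, this shows $T_0=\Theta(1/\varepsilon)$ for types 2–5. Compare with Theorem 6. □

### B. THE COEFFICIENTS OF FDDA

*Corollary 8:* Suppose $G$ has no dominating node and is not complete multipartite. Then FDDA with common constant steps $\alpha,\rho\ge0$ and any $\theta\in[0,1]$ has time constant $\Omega(1/\varepsilon)$.

*Proof:* By (5), we may assume $\nu\ge\varepsilon$. Since $G$ is not complete multipartite, it has distinct nonadjacent nodes $j,u$ with $N_j\not\subseteq N_u$. For these nodes,

$$s_{jj}-s_{ju}=|N_j|(\alpha+\rho)-|N_j\cap N_u|\rho\ge\alpha+\rho.$$

By (9), $\alpha+\rho=O(\sigma)$. Then (5) gives $\nu=O(\sigma)$, so $\nu=O(\varepsilon)$. □

On such graphs, a better exponent requires different coefficients from those of [1], although it requires no additional information.

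### C. SMALL AND RANDOM NETWORKS

The paths on $3,4,5,6$ nodes have exponents $0,\frac12,\frac34,1$.

The $3\times3$ rook's graph, whose nodes are adjacent when they share a row or a column, has exponent $\frac23$. No edge dominates it, and (2) holds with $K$ a row and $o\in K$.

*Corollary 9:* Fix $p\in(0,1)$ and let $p^*=(3-\sqrt5)/2$. With probability tending to one as $m\to\infty$, the random graph $G(m,p)$ has $q=\frac23$ if $p>p^*$, and $q=\frac34$ if $p<p^*$. In particular, almost all graphs have $q=\frac23$.

*Proof:* Culberson *et al.* [13] proved that the probability of containing a dominating clique tends to one for $p>p^*$ and to zero for $p<p^*$; see also [14].

By union bounds, with probability tending to one, no edge dominates, all cliques have size $O(\log m)$, and any two nodes have at least $p^2m/2$ common neighbors. Then the radius is two and every dominating clique is bypassed. The last claim is the case $p=\frac12$. □

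## VIII. CONCLUSION

For constant coefficients and symmetric mixing, the messages and memory of FDDA support exactly five orders of convergence on smooth problems with a strongly convex sum. Stored neighbor gradients improve the order precisely on networks of radius at most two. On all other networks, they can improve the time constant only by a factor that stays bounded as $\varepsilon\to0$. The classification for asymmetric weights and the best constants for large sparse networks are not settled here.

## APPENDIX A
## PROOF OF LEMMA 2

*Proof:* Constants $C$ depend only on $m,\mu,\beta$, and we take $\alpha_0\le1$. By (3), $\lambda\le\|L\|\le m\theta_0\le1$.

Put $e^i=x^i-x^*-\alpha v_i$. Let $\bar e$ be the average of the $e^i$, and let $e_\perp=(e^i-\bar e)_i$. Define

$$P=\|\bar e\|^2,\qquad Q=e^TLe,\qquad R=\|Le\|^2,$$

$$Z=\sum_u\|w^u-x^*-\bar e\|^2,\qquad Y=\|e_\perp\|^2+\alpha^2\|v\|^2+Z.$$

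Then $\lambda^2\|e_\perp\|^2\le\lambda Q\le R$.

When $j$ broadcasts, the new error is $e^+=e-f_j-\alpha\eta_j-\alpha d_j$, where

$$f_{ij}=\theta_{ij}(e^i-e^j),\qquad d_{ij}=\sum_ua_{iju}\big(\nabla F_u(p_{iju})-g_u\big).$$

Here $p_{iju}$ is the point $y^i$ or $w^u$ used in Algorithm 1. Every such point lies within $\sqrt{2Y}$ of $x^*+\bar e$. Therefore

$$\|d_j\|^2\le C(P+Y),\qquad\Big\|\sum_{i,j}d_{ij}-\nabla F(x^*+\bar e)\Big\|\le C\sqrt Y.$$

We also have $\sum_jf_j=Le$, $\sum_if_{ij}=-(Le)_j$ and $\sum_j\eta_j=0$. The one-step expectations below are conditional on the current state.

*The average.* The increment of $\bar e$ has mean $-\alpha m^{-2}\sum_{i,j}d_{ij}$. Its second moment is at most $C\Xi$, where $\Xi=R+\alpha^2(\Gamma+P+Y)$. Strong convexity and Young's inequality give

$$\mathbb EP^+\le(1-\mu\alpha/m^2)P+C\alpha Y+C\Xi.\tag{10}$$

*The energy.* By Lemma 1, $\sum_jf_j^TLf_j\le\theta_0m^4R=R/6$. Hence

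$$\begin{aligned}\mathbb EQ^+&\le Q-\frac2m(Le)^T\Big(Le+\alpha\sum_jd_j\Big)+\frac3m\sum_j\big(f_j^TLf_j+\alpha^2\eta_j^TL\eta_j+\alpha^2\|d_j\|^2\big)\\&\le Q-R/m+C\alpha^2(\Gamma+P+Y).\end{aligned}\tag{11}$$

*The stored points.* With $\bar e$ held fixed, refreshing $w^j$ changes $Z$ in expectation to $(1-1/m)Z+\|e_\perp+\alpha v\|^2/m$. Young's inequality accounts for the movement of $\bar e$ and gives

$$\mathbb EZ^+\le\Big(1-\frac1{2m}\Big)Z+C(\|e_\perp\|^2+\alpha^2\|v\|^2)+C\Xi.\tag{12}$$

*Combining the estimates.* Let $U=P+A_1Q+A_2\alpha Z$. By (10)–(12),

$$\begin{aligned}\mathbb EU^+-U\le{}&-\frac{\mu\alpha}{m^2}P-\frac{A_1}mR-\frac{A_2\alpha}{2m}Z+C_1(R+\alpha Z)\\&+C_2\big[\alpha\|e_\perp\|^2+\alpha R+\alpha^3\|v\|^2+\alpha^2(\Gamma+P+Y)\big],\end{aligned}$$

where $C_1\ge1$ does not depend on $A_1,A_2$. Take $A_1=2mC_1$ and $A_2=4mC_1$, and put $\Phi=\alpha^2\|v\|^2+\alpha\Gamma$.

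We have $\alpha\|e_\perp\|^2\le\alpha_0R$ and $R\ge\alpha Q$. So a small enough $\alpha_0$ gives

$$\mathbb EU^+\le(1-\gamma\alpha)U+C\alpha\Phi$$

for some $\gamma>0$, which we take to be at most $1/(4m)$. Initially $P\le1$, $Q\le\alpha^2\|v\|^2$ and $Z=0$. Thus $\mathbb EU_k\le e^{-\gamma\alpha k}+C\Phi$.

*The disagreement.* Return to (11), and use $R\ge\lambda Q$, $\alpha^2\|e_\perp\|^2\le\alpha_0^2\lambda Q$ and $\alpha\le\lambda^2$. For small $\alpha_0$,

$$\mathbb EQ^+/\lambda\le\Big(1-\frac\lambda{2m}\Big)Q/\lambda+C\lambda(U+\Phi).$$

Also $Q_0/\lambda\le\alpha^2\|Lv\|^2/\lambda^2\le C$ and $\gamma\alpha\le\lambda/(4m)$. Summing the recursion gives

$$\mathbb E\|e_{\perp,k}\|^2\le\mathbb EQ_k/\lambda\le Ce^{-\gamma\alpha k}+C\Phi.$$

Finally, $\|x^i-x^*\|^2\le3(P+\|e_\perp\|^2+\alpha^2\|v\|^2)$. □

## APPENDIX B
## PROOF OF LEMMA 3

*Proof:* Put $\delta=\sqrt\varepsilon$. For $u,b\in V$, consider the scalar problem

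$$F_l(x)=g_lx+\mathbf 1_{\{l=z\}}\frac\mu2x^2,\qquad g_l=\mathbf 1_{\{l=u\}}-\mathbf 1_{\{l=b\}},\qquad x_0=1.$$

It satisfies Assumptions 1 and 2, with $x^*=0$. For $n>1$, give $F_z$ curvature $\mu$ in the remaining coordinates and start them at zero.

The state is $(x,w)$ with $w=w^z$, and each update is affine in the state.

*Time averages.* By (1), all second moments of the state are at most $B+1$. For $w$, this follows from $\mathbb Ew_k^2=(1-1/m)\mathbb Ew_{k-1}^2+\mathbb E(x^z_{k-1})^2/m$.

Choose a subsequence along which the Cesàro averages of all first and second moments converge. For a polynomial $f$ of degree at most two in the state, let $\langle f\rangle$ be the resulting limit of the averages of $\mathbb Ef$. For affine $f$, put $\|f\|_*=\langle f^2\rangle^{1/2}$. Error terms for affine functions are measured in this seminorm.

We have $\|x^i\|_*\le\delta$ and $\|w\|_*\le\delta$. If $\Delta_jf$ denotes the change in $f$ when $j$ broadcasts, telescoping gives

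$$\sum_j\langle\Delta_jf\rangle=0.\tag{13}$$

*Step 1: the coefficients are small.* The jump $J_{ij}=\Delta_jx^i$ equals

$$J_{ij}=\theta_{ij}(x^j-x^i)-\psi_{ij}-\mu c_{ijz}\zeta_{ij},$$

where

$$\zeta_{ij}=\begin{cases}x^z+\theta_{zj}(x^j-x^z),&i=z,\\x^z,&i\ne z,\ j=z,\\w,&i\ne z,\ j\ne z.\end{cases}$$

In each case $\|\zeta_{ij}\|_*\le\delta$. Applying (13) to $(x^i)^2$ gives $\sum_j\|x^i+J_{ij}\|_*^2\le m\varepsilon$, so $\|J_{ij}\|_*=O(\delta)$. Therefore

$$|c_{iju}-c_{ijb}|\le O(\delta)+\mu\delta|c_{ijz}|\qquad\text{for all }u,b.$$

Choose $b$ with $c_{ijb}=0$. Taking $u=z$ gives $c_{ijz}=O(\delta)$, and then every $c_{iju}$ is $O(\delta)$. Consequently,

$$J_{ij}=\theta_{ij}(x^j-x^i)-\psi_{ij}+O(\varepsilon).\tag{14}$$

This proves (6), with $\bar J_{ij}=\langle J_{ij}\rangle$ and $\varphi_{ij}=\theta_{ij}\langle x^j-x^i\rangle$.

*Step 2: a corrected sum of the estimates.* Put $\omega_j=\mu c_{zjz}$ and $\pi_z=1$. For $i\ne z$, run the random walk with conductances $\theta_{ij}$ from $i$. Set $\pi_i=1-\mathbb E\omega_l$, where $l$ is the last node visited before the walk first reaches $z$. Set $\pi_i=1$ if $z$ is unreachable.

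Then $\pi_i=1+O(\delta)$. Conditioning on the first step gives $(L\pi)_i=-\omega_i\theta_{iz}$ for $i\ne z$. Since the entries of $L\pi$ sum to zero,

$$\sum_{i,j}\pi_i\theta_{ij}(x^j-x^i)=\sum_j\omega_j\theta_{zj}(x^j-x^z).$$

Define

$$\alpha_l=\sum_{i,j}\pi_ic_{ijl},\qquad\kappa=-\mu\sum_{i\ne z}\sum_{j\ne z}\pi_ic_{ijz},\qquad M=\sum_i\pi_ix^i+\kappa w.$$

The coefficients of $M$ do not depend on $u,b$, and $\kappa=O(\delta)$. Substituting the exact formula for $J_{ij}$, together with $\Delta_jw=\mathbf 1_{\{j=z\}}(x^z-w)$, yields

$$\sum_j\Delta_jM=-\mu\alpha_zx^z-(\alpha_u-\alpha_b).\tag{15}$$

Put $\nu=|\alpha_z|$. The second relation in (5) follows from Step 1.

*Step 3: the time constant.* Take $u=b$. By (15), $\mathbb EM$ changes by at most $\mu\nu\sqrt{B+1}/m$ per iteration. Initially $M=m+O(\delta)$.

At iteration $k=\lceil T\ln(32B)\rceil$, inequality (1) gives $|\mathbb Ex_k^i|\le1/4$, so $|\mathbb EM_k|\le m/4+O(\delta)$. Hence $\nu k=\Omega(1)$, which completes (5).

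*Step 4: the fluctuations.* Let $u,b$ be arbitrary and $\nu\ge\varepsilon$, so that $\sigma\ge\varepsilon$. By (13), the right side of (15) has average zero. It therefore equals $-\mu\alpha_z(x^z-\langle x^z\rangle)$. Applying (13) to $M^2$ gives

$$\sum_j\|\Delta_jM\|_*^2=-2\Big\langle M\sum_j\Delta_jM\Big\rangle=O(\nu\varepsilon)=O(\sigma^2).$$

By (14) and the symmetry of the weights,

$$\Delta_jM=\sum_iJ_{ij}+O(\varepsilon)=(Lx)_j-\sum_i\psi_{ij}+O(\varepsilon).$$

Thus $\sum_i\bar J_{ij}=O(\sigma)$ and $\|(Lx)_j-\langle(Lx)_j\rangle\|_*=O(\sigma)$.

The drift $D_i=\sum_jJ_{ij}$ has average zero by (13), which completes (7). By (14), it equals $-(Lx)_i$ plus a constant plus $O(\varepsilon)$. Hence $\|D_i\|_*=O(\sigma)$.

Finally, apply (13) to $(x^i)^2$ and to $x^TLx$. With $J_j=(J_{ij})_i$,

$$\sum_j\langle J_{ij}^2\rangle=-2\langle x^iD_i\rangle=O(\delta\sigma),$$

$$\sum_j\langle J_j^TLJ_j\rangle=-2\big\langle(Lx-\langle Lx\rangle)^TD\big\rangle=O(\sigma^2).$$

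Jensen's inequality gives (8). □

## APPENDIX C
## PROOF OF THEOREM 5

*Proof:* We verify the table of Section V-B and apply Lemma 2. Rules 1, 2 and 5 have $\lambda=\Omega(1)$. Rules 3 and 4 have $\lambda=\Omega(\theta)$.

*Rule 1.* Here $\xi=0$, so $v=0$ and $\Gamma=0$. A small constant $\alpha$ gives linear convergence.

*Rule 2.* Put $s=\sum_{u\in V_h}g_u$. The only possibly nonzero entries of $\xi$ are $\xi_{hh'}=s$ and $\xi_{h'h}=-s$. Up to an additive constant, $v$ equals $-s/\theta_0$ on $V_h$ and zero on $V_{h'}$. Then $\eta=0$, and the residual error is $O(\alpha^2)$.

*Rule 5.* Both $v$ and $\Gamma$ are $O(1)$, so the residual error is $O(\alpha)$.

*Rule 4.* For each $u$, we have $\sum_i(a_{iju}+a_{jiu})=2\cdot\mathbf 1_{\{j=o\}}$. By (4) and $\sum_ug_u=0$, it follows that $\sum_i\eta_{ij}=0$.

Moreover $v=O(1/\theta)$, $\eta=O(1)$ and $\|L\|=O(\theta)$, so $\Gamma=O(\theta)$. The choice $\alpha=\theta^3$ is admissible for small $\theta$. It gives residual error $O(\alpha^2/\theta^2+\alpha\theta)=O(\theta^4)$.

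*Rule 3.* Define

$$t=\frac1{|K|}\sum_{u\text{ direct}}g_u,\qquad t_i=\frac1{|K|}\sum_{\substack{u\text{ not direct}\\p(u)=i}}g_u\quad(i\in K).$$

Let $v_i^0=-t_i/\theta_0$ on $K$, and $v^0_i=0$ elsewhere. Put

$$\eta^0_{ij}=\xi_{ij}+\theta_0\mathbf 1_{\{i,j\in K\}}(v_i^0-v_j^0).$$

For $i\in K$, this equals $\mathbf 1_{\{j\in K\}}t_j+\mathbf 1_{\{j=o\}}t$. Thus $\eta^0_j$ is constant on $K$, and $\sum_j\eta^0_{ij}=|K|^{-1}\sum_ug_u=0$. For $i\notin K$, we also have $\sum_j\eta^0_{ij}=0$, because the coefficients were added in opposite pairs.

Now consider $\sum_i\eta^0_{ij}$. A direct node $u$ contributes $\mathbf 1_{\{j=o\}}g_u$. Any other node $u$ contributes

$$\big[\mathbf 1_{\{j=p\}}+(\mathbf 1_{\{j=u\}}-\mathbf 1_{\{j=p\}})+(\mathbf 1_{\{j=o\}}-\mathbf 1_{\{j=u\}})\big]g_u=\mathbf 1_{\{j=o\}}g_u,$$

where the middle term vanishes if $u\in K$. Hence $\sum_i\eta^0_{ij}=0$.

Write $L=L_K+\theta L'$, where $L_K$ is the part inside $K$. The identities $\sum_j\eta^0_{ij}=0$ say that $L_Kv^0=Lv$. Therefore $L(v-v^0)=-\theta L'v^0=O(\theta)$.

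It follows that $v=O(1)$ and, by Lemma 1, that $\eta=\eta^0+O(\theta)$. Since $L_K\eta^0_j=0$, we get $\Gamma=O(\theta)$. Taking $\alpha$ to be a small multiple of $\theta^2$ gives residual error $O(\theta^3)$.

In each case, the tabulated parameters with small enough constant factors make the residual error at most $\varepsilon$. The time constant is $O(1/\alpha)$, and $B_0$ is the constant of Lemma 2, increased to at least one. □

## APPENDIX D
## PROOF OF THEOREM 6

*Proof:* Type 1 is immediate from $T\ge1$. For the other types no node dominates, so Lemma 3 applies. It suffices to show that $\nu=O(\varepsilon^{q(G)})$, and we may assume $\nu\ge\varepsilon$.

*Type 2.* All coefficients are $O(\sqrt\varepsilon)$, so $\nu=O(\varepsilon^{1/2})$.

*Type 5.* Every $j$ has a node $b$ at distance at least three, and then $s_{jb}=0$. By (9), $s_{jz}=O(\sigma)$ for all $j$. Hence $\nu=O(\sigma)$, that is, $\nu=O(\varepsilon)$.

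*Type 3.* For $j\in N[i]$, choose $b\notin N[i]\cup N[j]$, which is possible because no edge dominates. Take $u=z$. By (6) and (8),

$$c_{ijz}+c_{jiz}=-(\bar J_{ij}+\bar J_{ji})+O(\varepsilon)=O(\varepsilon^{1/2}\nu^{1/4}).$$

Summing gives $\nu=O(\varepsilon^{1/2}\nu^{1/4})$, so $\nu=O(\varepsilon^{2/3})$.

*Type 4.* We may assume $\nu\ge\varepsilon^{3/4}$. Put $\tau=\nu^{1/2}\varepsilon^{3/8}$, and write $\approx$ for equality up to $O(\tau)$. Each of $\varepsilon$, $\varepsilon^{3/4}$ and $\sigma$ is at most $\tau$.

Call an edge *strong* if its weight is at least $\varepsilon^{1/4}$. Call the connected components of the graph of strong edges *clusters*; single nodes are allowed. For every $u,b$, relations (6) and (8) give:

- (a) $\bar J_{ij}\approx\bar J_{lj}$ if $i$ and $l$ lie in the same cluster;
- (b) $\bar J_{ij}\approx-\psi_{ij}$ if $i=j$, or if $i$ and $j$ lie in different clusters;
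- (c) $\bar J_{ij}+\bar J_{ji}\approx-(\psi_{ij}+\psi_{ji})$ for all $i,j$.

For a cluster $S$, define

$$t_{Sju}=\begin{cases}|S|\,c_{jju},&j\in S,\\\sum_{i\in S}c_{iju},&j\notin S.\end{cases}$$

By (a) and (b), $\sum_{i\in S}\bar J_{ij}\approx t_{Sjb}-t_{Sju}$. Hence (7) gives (T1) and (T2) up to $O(\tau)$.

We next check (T3) up to $O(\tau)$, in two cases.

- Let $j\in S$. Then $c_{jju}=0$ unless $j\in N[u]$. If some $l\in S$ lies outside $N[j]$, then $\bar J_{lj}=0$, so $\psi_{jj}\approx0$ by (a) and (b). Choosing $b\notin N[j]$ gives $c_{jju}\approx0$ for all $u$.
- Let $j\notin S$. For a strong edge $il$ in $S$, we have $\psi_{ij}\approx\psi_{lj}$. Choosing $b\notin N[i]\cup N[l]$ gives $c_{iju}\approx c_{lju}$. Thus $c_{iju}$ is approximately constant over $i\in S$. It is approximately zero unless $S\subseteq N[j]\cap N[u]$.

We also claim that, for $i,j$ in the same cluster,

$$c_{ijz}+c_{jiz}\approx c_{iiz}+c_{jjz}.$$

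If $j\in N[i]$, this follows from (a)–(c) with $u=z$ and $b\notin N[i]\cup N[j]$. Otherwise the left side is zero, and both terms on the right are approximately zero by the first case above. Summing over ordered pairs within each cluster gives

$$\sum_{S,j}t_{Sjz}\approx\sum_{i,j}c_{ijz}.\tag{16}$$

For a fixed partition, (T1)–(T3) form a homogeneous linear system in the $t_{Sju}$. By Lemma 4, the left side of (16) vanishes on every solution. It is therefore a linear combination of the equations of the system. There are finitely many graphs and partitions on $m$ nodes, so the coefficients of this combination are $O(1)$.

Our array satisfies each equation up to $O(\tau)$, so the left side of (16) is $O(\tau)$. By (5), $\nu=O(\nu^{1/2}\varepsilon^{3/8})$, that is, $\nu=O(\varepsilon^{3/4})$. □
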